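\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\Th}{\mathbf{\Theta}}
\newcommand{\E}{\mathcal{E}}
\numberwithin{equation}{section}

\begin{document}
\title{\Large\textbf{Short Proofs of Graph Consistency for Simultaneous Neighborhood Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When Gaussian data come from several related subpopulations, their graphs can be estimated together by the simultaneous neighborhood selection method of Moysidis and Li. Their main theorem says that the one-step estimator recovers each graph with probability tending to one. We prove this theorem, under its original assumptions, using only elementary facts about a sample correlation. The proof is short because, as it shows, those assumptions leave room for only two variables. We therefore also give a one-page proof of the intended high-dimensional result. It needs weaker conditions on the design and the weights, together with a lower bound on the tuning parameter that cannot be dropped and that the original proof uses in a stronger form. Finally, we give a short proof that the two objective functions of the method are equivalent.
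\end{abstract}

\section{Introduction}

Networks observed in related subpopulations often share many edges, and estimating them jointly makes use of this overlap. \citet{ML} proposed to do so by penalized regressions whose weights are pooled across the subpopulations. They called the method Simultaneous Neighborhood Selection (SNS). The purpose of this paper is to simplify the proof of their main result, the graph consistency of SNS.

Let $(Y_1,\ldots,Y_p)$, $p\ge2$, have the distribution $\mathcal N_p(\mathbf 0,\mathbf\Sigma)$, and write $\mathbf\Sigma^{-1}=\mathbf\Omega=(\omega_{lj})$. Its graph has vertices $1,\ldots,p$ and edge set
\[
\E=\{\{l,j\}: l\ne j,\ \omega_{lj}\neq0\}.
\]
An estimator $\hat\E$ is graph consistent if $P(\hat\E=\E)\to1$ as the sample size grows.

\citet{MB} obtained graph consistency by running one lasso regression for each vertex. The standard way to prove such results is to write down a candidate solution on the true support and check the Karush--Kuhn--Tucker (KKT) conditions; see \citet{Fuchs}, \citet{ZY} and \citet{Wai}. \citet{HMZ} applied this method to the adaptive lasso of \citet{Zou} in high dimensions. \citet{ZGB} treated general weights, random designs and Gaussian graphs, and theirs is the work closest to Theorem \ref{thm:general} below.

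For several graphs, \citet{Guo} used a factorized penalty of the kind studied by \citet{ZZ}, and \citet{ML} carried it over to neighborhood selection. Their consistency proof follows \citet{HMZ}. It combines the KKT conditions with an Orlicz norm lemma and a tail lemma for the weights, and bounds four failure events in each regression.

We simplify this in two ways. First, we prove the theorem as stated (Theorem \ref{thm:main}) with no candidate solution, KKT conditions or exponential inequality. The key observation, which we have not seen elsewhere, is that its assumptions force $p=2$ for large samples. The estimator is then a thresholded correlation. Second, since the theorem is meant for large graphs, we give an independent proof of a version that applies to them (Theorem \ref{thm:general}). That proof is a streamlining of the classical argument and uses the classical candidate. One maximum controls the noise in all regressions, the weights need no tail bounds, and one identity gives both optimality and uniqueness. Neither proof relies on a result from the papers above.

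Section \ref{sec:method} describes the estimator, and Section \ref{sec:asymp} states the consistency theorems. Section \ref{sec:examples} gives examples that show their scope. All three theorems are proved in the Appendix. Theorems \ref{thm:equiv} and \ref{thm:main} and Assumptions \ref{a1}--\ref{a4} are numbered as in \citet{ML}.

\section{Methodology}\label{sec:method}

\subsection{Neighborhood Selection}

Let $\y_1,\ldots,\y_p\in\mathbb R^n$ be the columns of a data matrix with $n\geq2$ independent $\mathcal N_p(\mathbf 0,\mathbf\Sigma)$ rows. Write $S_j$ for the set of neighbors of $j$, and $N_j$ for the set of the remaining vertices other than $j$. Gaussian conditioning gives
\begin{equation}\label{eq:reg}
\y_j=\sum_{l\in S_j}\theta_{lj}\y_l+\eps_j,\qquad \theta_{lj}=-\frac{\omega_{lj}}{\omega_{jj}},
\end{equation}
where $\eps_j\sim\mathcal N_n(\mathbf 0,\sigma_j^2\mathbf I)$ is independent of $(\y_l)_{l\ne j}$ and $\sigma_j^2\le\Sigma_{jj}$. Since $\mathbf\Omega$ is positive definite,
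\begin{equation}\label{eq:partial}
\theta_{lj}\theta_{jl}=\frac{\omega_{lj}^2}{\omega_{ll}\omega_{jj}}<1,\qquad l\ne j.
\end{equation}
The regressions are fitted to the centered and scaled columns
\[
\x_j=\frac{\y_j-\bar y_j\mathbf 1}{d_j},\qquad d_j^2=\frac1n\|\y_j-\bar y_j\mathbf 1\|_2^2,
\]
where a bar denotes the mean of the entries. Thus $\|\x_j\|_2^2=n$, and $r_{lj}=\x_l^\intercal\x_j/n$ is a sample correlation. Given estimates $\hat\theta_{lj}$, the pair $\{l,j\}$ is put in $\hat\E$ if both of $\hat\theta_{lj},\hat\theta_{jl}$ are nonzero or, alternatively, if at least one is. Our results hold for either rule.

\subsection{Simultaneous Neighborhood Selection}

Now take a fixed number $K$ of subpopulations, with standardized data matrices $\mathbf X^{(1)},\ldots,\mathbf X^{(K)}$. Let $\Th=(\Th^{(1)},\ldots,\Th^{(K)})$ range over tuples of $p\times p$ matrices with zero diagonals, and let $\boldsymbol\theta_{lj}\in\mathbb R^K$ collect their $(l,j)$ entries. The loss is
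\[
F(\Th)=\frac1{2n}\sum_{k=1}^K\|\mathbf X^{(k)}(\mathbf I-\Th^{(k)})\|_F^2 .
\]
SNS uses the factorization $\boldsymbol\theta_{lj}=\eta_{lj}\boldsymbol\gamma_{lj}$, with $\eta_{lj}\ge0$ and $\boldsymbol\gamma_{lj}\in\mathbb R^K$. We write $z=(\eta_{lj},\boldsymbol\gamma_{lj})_{l\neq j}$ for the factors and $\Th=\pi(z)$ for their product. For $\lambda_1,\lambda_2>0$, the two objective functions are
\begin{align*}
Q(z)&=F(\pi(z))+\sum_{l\ne j}\bigl(\lambda_1\eta_{lj}+\lambda_2\|\boldsymbol\gamma_{lj}\|_1\bigr),\\
R(\Th)&=F(\Th)+2(\lambda_1\lambda_2)^{1/2}\sum_{l\ne j}\|\boldsymbol\theta_{lj}\|_1^{1/2}.
\end{align*}

\begin{theorem}[\citealp{ML}]\label{thm:equiv}
The local minimizers of $R$ are exactly the images under $\pi$ of the local minimizers of $Q$.
\end{theorem}

For linear regression this is due to \citet{ZZ}. Our proof makes explicit, in the present case, the continuity principle that \citet{Kolb} use for general reparametrizations.

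\subsection{The One-Step Estimator}

Given initial estimates $\tilde\theta_{lj}^{(k)}$, put
\[
u_{lj}=\sum_{k=1}^K|\tilde\theta_{lj}^{(k)}|,\qquad \tau_{lj}=\tfrac12u_{lj}^{-1/2}.
\]
Linearizing the square roots in $R$ at the initial estimates, as in \citet{ZL}, separates the subpopulations and the vertices. From now on we fix a subpopulation and drop the index $k$. The one-step estimator $(\hat\theta_{lj})_{l\ne j}$ minimizes
\begin{equation}\label{eq:L}
L_j(\mathbf v)=\frac1{2n}\Bigl\|\x_j-\sum_{l\ne j}v_l\x_l\Bigr\|_2^2+\lambda_n\sum_{l\ne j}\tau_{lj}|v_l|,
\end{equation}
where $\lambda_n\ge0$ is the tuning parameter. The weights may depend on the data in any way. If $u_{lj}=0$, then $\tau_{lj}=\infty$, and the coordinate $v_l$ is set to zero and removed from the problem.

\section{Asymptotics}\label{sec:asymp}

The dimension $p=p_n$ and the matrix $\mathbf\Sigma$ may now vary with $n$. Define
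\[
q_n=\max_j|S_j|,\qquad b_n=\min_{j,\ l\in S_j}|\theta_{lj}|.
\]
The definition of $b_n$ presupposes that the graph has an edge, and we assume this unless we say otherwise. Let $\mathbf A_j$ be the matrix with columns $\x_l$, $l\in S_j$, let $\mathbf G_j=\mathbf A_j^\intercal\mathbf A_j/n$, and let $\upsilon_{nj}$ be the least eigenvalue of $\mathbf G_j$. Put
\[
\mathbf s_j=\bigl(\tau_{lj}\sgn\theta_{lj}\bigr)_{l\in S_j},\qquad
T_{lj}=\bigl|\x_l^\intercal\mathbf A_j\mathbf G_j^{-1}\mathbf s_j\bigr|\quad(l\in N_j).
\]
For an isolated vertex, $\upsilon_{nj}=\infty$ and $T_{lj}=0$. Maxima over empty sets are zero. The assumptions of \citet{ML} are the following, with positive constants $\xi,C,M_1,M_2$ that do not depend on $n$.

\begin{assumption}\label{a1}
For all $n$ and $j$, $\upsilon_{nj}>\xi$.
\end{assumption}

The original statement attaches no probability to this inequality, and the original proof uses it with no exceptional event. We accordingly take it to hold almost surely. Theorem \ref{thm:general} covers the version in probability.

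\begin{assumption}\label{a2}
There are nonrandom $h_{lj}\in[M_1^{-1},M_2]$ such that, for every $t\ge0$,
\[
P\Bigl(\max_{l\ne j}\Bigl|\frac{h_{lj}}{u_{lj}}-1\Bigr|\ge t\Bigr)\le e^{-Ct},\qquad
P\Bigl(\max_{l\ne j}|u_{lj}-h_{lj}|\ge t\Bigr)\le e^{-Ct}.
\]
\end{assumption}

Here $h_{lj}$ stands for the sum $\sum_k|h_{lj}^{(k)}|$ of the original. Since $u_{lj}\le M_2+|u_{lj}-h_{lj}|$ and $u_{lj}^{-1}\le M_1(1+|h_{lj}/u_{lj}-1|)$, the assumption gives
\begin{equation}\label{eq:tight}
\max_{l\ne j}\bigl(\tau_{lj}+\tau_{lj}^{-1}\bigr)=O_P(1),
\end{equation}
which is all we need from it.

\begin{assumption}\label{a3}
For every $t\ge0$, $\ P\bigl(\max_{j,\ l\in N_j}T_{lj}\ge t\bigr)\le e^{-Ct^2}$.
\end{assumption}

\begin{assumption}\label{a4}
As $n\to\infty$,
\[
\frac{\log p_n}{nb_n^2}+\frac{\lambda_n^2q_n\log p_n}{b_n^2}+\frac{\log p_n}{\lambda_n^2+n}\to0 .
\]
\end{assumption}

The main theorem reads as follows.

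\begin{theorem}[\citealp{ML}]\label{thm:main}
Under Assumptions \ref{a1}--\ref{a4}, $P(\hat\E=\E)\to1$.
\end{theorem}

Our proof shows that Assumptions \ref{a1}--\ref{a3} force $p_n=2$ for all large $n$. The reasons are that Assumption \ref{a1} allows no exceptional event, and that Assumption \ref{a3} bounds $T_{lj}$ where the natural quantity is $T_{lj}/n$. The next theorem removes both restrictions. In it we normalize the population variances to one. This leaves the columns $\x_j$ and the graph unchanged, and means that $b_n$ is measured on the standardized scale.

\begin{theorem}\label{thm:general}
Let $\Sigma_{jj}=1$ for all $j$, let $\lambda_n>0$, and suppose that
\begin{enumerate}
\item[(a)] $\max_j\upsilon_{nj}^{-1}$, $\ \max_{j,\,l\in S_j}\tau_{lj}$ and $\max_{j,\,l\in N_j}\tau_{lj}^{-1}$ are $O_P(1)$;
\item[(b)] for some $\delta\in(0,1)$, with probability tending to one, $T_{lj}/n\le(1-\delta)\tau_{lj}$ for all $j$ and all $l\in N_j$;
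\item[(c)] $\displaystyle \frac{\log p_n}{n}+\frac{\lambda_n^2q_n}{b_n^2}+\frac{\log p_n}{n\lambda_n^2}\to0$.
\end{enumerate}
Then, with probability tending to one, every $L_j$ has a unique minimizer and $\sgn\hat\theta_{lj}=\sgn\theta_{lj}$ for all $l\ne j$. In particular, $P(\hat\E=\E)\to1$. Empty graphs are allowed, with the middle term in (c) read as zero.
\end{theorem}

Condition (b) is the weighted incoherence condition used by \citet{ZGB}. By \eqref{eq:tight}, Assumptions \ref{a1}--\ref{a3} imply (a) and (b). By \eqref{eq:partial} we have $b_n<1$, so Assumption \ref{a4} implies that the first two terms in (c) vanish.

The only additional requirement is therefore $n\lambda_n^2/\log p_n\to\infty$, and the original proof needs more than this. Its final bound contains the term $p_n^2\exp(-M\lambda_n^2/4)$, with $M$ a constant, which can vanish only if $\lambda_n^2$ is at least of order $\log p_n$. Assumption \ref{a4} does not supply this, and in fact implies $\lambda_n\to0$. If its last term is read as $\log p_n/\lambda_n^2+\log p_n/n$, as that proof suggests, then it implies all of (c). Thus Theorem \ref{thm:main} covers the statement as written, and Theorem \ref{thm:general} covers the statement to which the original argument is directed.

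\section{Examples}\label{sec:examples}

We take constant initial estimates with $u_{lj}=1/4$. Then all weights equal one and Assumption \ref{a2} holds.

First, Theorem \ref{thm:general} applies to large graphs. Let $\Sigma_{lj}=2^{-|l-j|}$ and $\log p_n=o(n)$. The graph is a path, with $q_n\le2$ and $b_n\ge2/5$. When sample correlations are replaced by population correlations, $\upsilon_{nj}$ is at least $3/4$ and, by the Markov property, $T_{lj}/n$ is at most $1/2$. The Chernoff bound for chi-square variables, applied to the sample variances of $\y_j$ and $\y_l\pm\y_j$, gives $\max_{l,j}|r_{lj}-\Sigma_{lj}|=o_P(1)$. Hence (a) and (b) hold, and so does (c) with $\lambda_n=(\log p_n/n)^{1/4}$.

Second, the lower bound on $\lambda_n$ cannot be dropped. Fix $p$ and a nonsingular correlation matrix $\mathbf\Sigma$, and take $\lambda_n=1/n$. The sample correlation matrix tends to $\mathbf\Sigma$, so the first-order conditions for \eqref{eq:L} place the estimator within $O_P(1/n)$ of least squares. A least squares coefficient has a nonzero limit if $\theta_{lj}\ne0$. Otherwise, after multiplication by $\sqrt n$, it has a nondegenerate normal limit. So $\hat\E$ is the complete graph with probability tending to one. If $p=3$ and there is exactly one edge, then (a) and (b) hold and the first two terms in (c) vanish, yet consistency fails.

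The same argument with $\mathbf\Sigma=\mathbf I$ shows that Theorem \ref{thm:main} does not extend to the empty graph. With the convention $b_n=\infty$, Assumptions \ref{a1}--\ref{a4} would all hold and the conclusion would be false.

\section{Appendix}

\subsection*{Proof of Theorem \ref{thm:equiv}}

\begin{proof}
Call $z$ balanced if $\lambda_1\eta_{lj}=\lambda_2\|\boldsymbol\gamma_{lj}\|_1$ for all $l\ne j$. By the inequality of arithmetic and geometric means, $Q(z)\ge R(\pi(z))$, with equality for balanced $z$. Each $\Th$ has exactly one balanced factorization $\phi(\Th)$, namely
\[
\eta_{lj}=(\lambda_2\|\boldsymbol\theta_{lj}\|_1/\lambda_1)^{1/2},\qquad
\boldsymbol\gamma_{lj}=\boldsymbol\theta_{lj}/\eta_{lj},
\]
with $\boldsymbol\gamma_{lj}=\mathbf 0$ when $\boldsymbol\theta_{lj}=\mathbf 0$. Thus $R=Q\circ\phi$. The map $\phi$ is continuous, because $\|\boldsymbol\gamma_{lj}\|_1=\lambda_1\eta_{lj}/\lambda_2\to0$ as $\boldsymbol\theta_{lj}\to\mathbf 0$.

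Let $z$ be a local minimizer of $Q$. Replacing one pair of factors by $(t\eta_{lj},\boldsymbol\gamma_{lj}/t)$ leaves $\pi(z)$ unchanged, so the derivative of $Q$ at $t=1$ is $\lambda_1\eta_{lj}-\lambda_2\|\boldsymbol\gamma_{lj}\|_1$. This must vanish. Hence $z=\phi(\pi(z))$, and by continuity $\pi(z)$ is a local minimizer of $Q\circ\phi=R$.

Conversely, let $\Th$ be a local minimizer of $R$. For $z$ near $\phi(\Th)$, continuity of $\pi$ gives $Q(z)\ge R(\pi(z))\ge R(\Th)=Q(\phi(\Th))$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose that a vertex $j$ has two neighbors $l$ and $m$. Evaluating the quadratic form of $\mathbf G_j$ at the difference of the two coordinate vectors gives $\upsilon_{nj}\le1-r_{lm}$. The samples with $r_{lm}>1-\xi$ form a nonempty open set, which has positive probability because the Gaussian density is positive. This contradicts Assumption \ref{a1}. Hence $q_n=1$.

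Label the vertices so that $\{1,2\}$ is an edge. It is a connected component, so $\mathbf\Omega$ and $\mathbf\Sigma$ are block diagonal. If $p_n\ge3$, then $\y_3$ is independent of $\y_2$, and $T_{31}=n|r_{23}|\tau_{21}$. If this happened for infinitely many $n$, Assumption \ref{a3} and \eqref{eq:tight} would give $nr_{23}=O_P(1)$ along that subsequence. But $\sqrt n\,r_{23}$ converges in distribution to $\mathcal N(0,1)$ by the central limit theorem. Hence $p_n=2$ for all large $n$.

The two objective functions are now $\frac12-r_{12}v+\frac12v^2+\lambda_n\tau_{lj}|v|$, so $\hat\theta_{lj}\ne0$ exactly when $|r_{12}|>\lambda_n\tau_{lj}$. By \eqref{eq:partial} with $p=2$, the population correlation $\rho_n$ satisfies $\rho_n^2=\theta_{12}\theta_{21}\ge b_n^2$. Also $r_{12}=\rho_n+O_P(n^{-1/2})$ by Chebyshev's inequality, since after rescaling to unit variances the first and second sample moments have variance at most $2/n$. Finally, Assumption \ref{a4} gives $n^{-1/2}+\lambda_n=o(b_n)$. By \eqref{eq:tight},
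\[
|r_{12}|-\lambda_n\max(\tau_{12},\tau_{21})\ \ge\ b_n-O_P(n^{-1/2}+\lambda_n)\ =\ b_n\bigl(1-o_P(1)\bigr).
\]
Both coefficients are therefore nonzero with probability tending to one, and in that case $\hat\E=\E$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:general}}

\begin{proof}
Each $nd_j^2$ is $\chi^2_{n-1}$, so the Chernoff bound gives $P(d_j\notin[1/2,2])\le2e^{-cn}$ for an absolute constant $c>0$. As $\log p_n=o(n)$, all the $d_j$ lie in $[1/2,2]$ with probability tending to one. Centering and scaling \eqref{eq:reg} gives
\[
\x_j=\mathbf A_j\bb_j+\mathbf e_j,\qquad
\bb_j=\Bigl(\frac{d_l}{d_j}\theta_{lj}\Bigr)_{l\in S_j},\qquad
\mathbf e_j=\frac{\eps_j-\bar\epsilon_j\mathbf 1}{d_j}.
\]
On that event the entries of $\bb_j$ have the signs of the $\theta_{lj}$ and modulus at least $b_n/4$.

\emph{The noise.} Let $\mathbf P_j$ be the orthogonal projection onto the column space of $\mathbf A_j$. Put $\mathbf a_{lj}=\x_l$ for $l\in S_j$, and $\mathbf a_{lj}=(\mathbf I-\mathbf P_j)\x_l$ for $l\in N_j$. The vector $\mathbf a_{lj}$ has length at most $\sqrt n$ and is a function of $(\y_m)_{m\ne j}$. Conditionally on those columns, $\mathbf a_{lj}^\intercal\eps_j$ is thus a centered normal variable with variance at most $n$. For every $t>0$, condition (c) gives
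\[
P\Bigl(\max_{l\ne j}|\mathbf a_{lj}^\intercal\eps_j|>tn\lambda_n\Bigr)\le2p_n^2\exp(-t^2n\lambda_n^2/2)\to0 .
\]
Since $\mathbf a_{lj}$ is orthogonal to $\mathbf 1$, we have $\mathbf a_{lj}^\intercal\mathbf e_j=\mathbf a_{lj}^\intercal\eps_j/d_j$. Hence
\[
Z:=\max_{l\ne j}|\mathbf a_{lj}^\intercal\mathbf e_j|/n=o_P(\lambda_n).
\]

\emph{The candidate.} By (a), with probability tending to one all the $\mathbf G_j$ are invertible and all the $\mathbf s_j$ are finite. Define
\[
\bb_j^*=\bb_j+\mathbf G_j^{-1}\bigl(\mathbf A_j^\intercal\mathbf e_j/n-\lambda_n\mathbf s_j\bigr),
\]
which is the empty vector if $j$ is isolated. By (a) and (c),
\[
\max_j\|\bb_j^*-\bb_j\|_2\le\sqrt{q_n}\,\Bigl(Z+\lambda_n\max_{j,\,l\in S_j}\tau_{lj}\Bigr)\max_j\upsilon_{nj}^{-1}
=O_P(\lambda_n\sqrt{q_n})=o_P(b_n).
\]
The residual of the candidate is
\[
\x_j-\mathbf A_j\bb_j^*=(\mathbf I-\mathbf P_j)\mathbf e_j+\lambda_n\mathbf A_j\mathbf G_j^{-1}\mathbf s_j .
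\]
Let $g_{lj}$ be its inner product with $\x_l/n$. By (a), $Z\max_{j,\,l\in N_j}\tau_{lj}^{-1}=o_P(\lambda_n)$. Together with the last two displays and (b), this shows that with probability tending to one, for all $j$ at once,
\begin{equation}\label{eq:g}
\begin{aligned}
&\sgn\beta^*_{lj}=\sgn\theta_{lj}\quad\text{and}\quad g_{lj}=\lambda_n\tau_{lj}\sgn\beta_{lj}^*, && l\in S_j,\\
&|g_{lj}|\le Z+\lambda_nT_{lj}/n<\lambda_n\tau_{lj}, && l\in N_j.
\end{aligned}
\end{equation}

\emph{Optimality.} Assume \eqref{eq:g}, and extend $\bb_j^*$ by zeros on $N_j$. Then $\sum_lg_{lj}\beta_{lj}^*=\lambda_n\sum_l\tau_{lj}|\beta_{lj}^*|$, and expanding the square in \eqref{eq:L} gives
\[
L_j(\mathbf v)-L_j(\bb_j^*)=\frac1{2n}\Bigl\|\sum_{l\ne j}(v_l-\beta_{lj}^*)\x_l\Bigr\|_2^2+\sum_{l\ne j}\bigl(\lambda_n\tau_{lj}|v_l|-g_{lj}v_l\bigr).
\]
By \eqref{eq:g}, every term on the right is nonnegative. If all of them vanish, the strict inequality in \eqref{eq:g} gives $v_l=0$ on $N_j$, and then the invertibility of $\mathbf G_j$ gives $\mathbf v=\bb_j^*$. Hence $\bb_j^*$ is the unique minimizer of $L_j$, and it has the required signs.
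\end{proof}

\end{document}
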